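\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\CSL}{\mathrm{CSL}}
\newcommand{\CSLs}{\mathrm{CSL}^{*}}
\newcommand{\CSLv}{\mathrm{CSL}^{\lor}}
\newcommand{\CSLp}{\mathrm{CSL}^{+}}
\newcommand{\noX}{\backslash\mathsf{X}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathrel{\mathcal{R}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Steps}{\mathit{Steps}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Logical Characterizations of Bisimulation on Continuous-time Markov
Decision Processes: A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logical Characterizations of Bisimulation on CTMDPs}
\institute{}
\maketitle

\begin{abstract}
This paper revisits two characterizations of strong bisimilarity on finite
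continuous-time Markov decision processes (CTMDPs), stated by Song, Zhang and
Godskesen for the pointwise semantics of continuous stochastic logic (CSL).
Their main theorem says that bisimilarity equals CSL equivalence on non 2-step
recurrent CTMDPs. We show that it is false. We then give a short proof of
their second characterization: on every finite CTMDP, under history-dependent
schedulers, bisimilarity equals $\CSLs$ equivalence. Completeness needs just
one separating hyperplane and one disjunction of next formulas. Under total
time positional schedulers $\CSLs$ can separate bisimilar states, but CSL
extended with disjunctions of next formulas still characterizes bisimilarity
exactly.
\end{abstract}

\section{Introduction}
Continuous-time Markov decision processes (CTMDPs) combine non-deterministic
choice with exponentially distributed delays. Their properties are commonly
written in continuous stochastic logic (CSL)~\cite{ASSB,BHHK}, and their state
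spaces can be reduced by bisimulation. Bisimilarity is \emph{sound} for a logic
if bisimilar states satisfy the same formulas, and \emph{complete} if the
converse holds. Soundness for CSL is due to Neuh\"au{\ss}er and
Katoen~\cite{NK}.

Song, Zhang and Godskesen~\cite{SZG} stated two exact characterizations of
strong bisimilarity $\sim$, defined with combined transitions. The first, which
they present as their main contribution, is that $\sim$ equals CSL equivalence
on \emph{non 2-step recurrent} CTMDPs \cite[Theorem~2]{SZG}. The second is that
$\sim$ equals equivalence for the extension $\CSLs$ on all CTMDPs
\cite[Theorem~4]{SZG}.

Our aim is a simpler proof of these results. For the first, as stated, this is
impossible, because it is false. The second has a short proof, as does a
corrected form of the first. The argument for completeness in~\cite{SZG} goes
through cases on the rates, on the number of successors and on the order of
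their probabilities. We replace all of them by one formula, in which the
\emph{position} of some short time intervals selects a rate and their
\emph{lengths} encode a separating hyperplane.

All CTMDPs below are finite, and the semantics is pointwise as in~\cite{SZG}.
We distinguish history-dependent (HD) schedulers from the total time positional
(TTP) schedulers adopted there. Our contributions are:
\begin{enumerate}
\item We refute \cite[Theorem~2]{SZG} for both scheduler classes
(Theorem~\ref{thm:false}).
\item We prove that $\sim$ equals $\CSLs$ equivalence on every CTMDP under HD
schedulers (Theorem~\ref{thm:main}). The whole proof is
Appendix~\ref{app:main}.
\item We show that under TTP schedulers $\sim$ is complete but not sound for
$\CSLs$. For both classes, adding disjunctions of next formulas to CSL
characterizes $\sim$ on every CTMDP (Theorem~\ref{thm:ttp}). This is our
correction of \cite[Theorem~2]{SZG}.
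\item We show that under HD schedulers $\CSLs$ without next characterizes
strong, rather than weak, bisimilarity (Theorem~\ref{thm:weak}).
\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{SZG}, and we know of no other proof of the $\CSLs$
characterization. From it we take the fragment $\CSLv$ and two ideas: time
bounds can act as weights on successors, and a suitable time interval favours
one rate over the others. We use none of its results.

Combined transitions go back to Segala and Lynch~\cite{SL}. For probabilistic
automata, Mio~\cite{Mio} characterizes the resulting bisimilarity by upper
expectations of real-valued functions. Our separation step is the same convex
duality. What we add is a way to express the expectation, for one chosen rate,
as the leading term of the probability of a formula.

Our soundness proof follows the idea, used in~\cite{NK}, of passing a scheduler
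through the quotient. TTP schedulers were studied in~\cite{NSK}, and their
sufficiency for time-bounded reachability in~\cite{RS}. The occupation measure
argument by which we reduce to them is classical; see~\cite{LTB} for general
state spaces. We give both arguments in full.

\paragraph{Organization of the paper.}
After the definitions in Section~\ref{sec:pre}, Section~\ref{sec:csl} treats
CSL and Section~\ref{sec:star} treats $\CSLs$. Section~\ref{sec:rel} compares
with simpler models, and Section~\ref{sec:concl} lists open questions. Proofs
not given within examples are in the appendix.

\section{Preliminaries}\label{sec:pre}
Let $\mathit{Dist}(S)$ be the set of probability distributions on a finite set
$S$, and $\D_s$ the Dirac distribution at $s$. For $f:S\to\mathbb{R}$ put
$\mu(f)=\sum_s\mu(s)f(s)$. Given an equivalence $\mathcal{R}$ on $S$, the class
of $s$ is $[s]$, and $\mu\R\nu$ means that $\mu(C)=\nu(C)$ for every class $C$.

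\subsection{Continuous-time Markov Decision Processes}
\begin{definition}[CTMDP]
A CTMDP consists of a finite set $S$ of states, a labelling $L:S\to2^{AP}$ with
$AP$ finite and non-empty, and a finite set of transitions
$(s,\lambda,\mu)\in S\times(0,\infty)\times\mathit{Dist}(S)$, written
$s\tr{\lambda}\mu$. The set $\Steps(s)$ of transitions with source $s$ is
non-empty for every $s$.
\end{definition}
We call $\lambda$ the \emph{rate} of the transition and write $\Lambda$ for the
largest rate. The \emph{successors} of $s$ are the states to which some
transition of $s$ gives positive probability. Initial states play no role here.

\subsection{Paths, Uniformization, and Schedulers}
A path is a sequence $\omega=s_0,t_0,s_1,t_1,\dots$ of states and positive
sojourn times. We write $T_n=t_0+\dots+t_{n-1}$, so that $T_0=0$. The prefix
ending in $s_n$ is $h_n$, and the suffix starting in $s_n$ is $\omega|_n$.

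\begin{definition}[Schedulers]
An \emph{HD scheduler} is a Borel map $\pi$ that assigns to each finite path
$h_n$ a distribution on $\Steps(s_n)$. It is a \emph{TTP scheduler} if
$\pi(h_n)$ depends only on $(s_n,T_n)$.
\end{definition}
The measure $\Pr_{\pi,s}$ describes the following process, started in $s_0=s$.
Given $h_n$, a transition $s_n\tr{\lambda}\mu$ is drawn from $\pi(h_n)$. Then
$t_n$ is drawn with density $\lambda e^{-\lambda t}$ and, independently,
$s_{n+1}$ is drawn from $\mu$.

\emph{Uniformization} replaces each transition $s\tr{\lambda}\mu$ by
$s\tr{\Lambda}\frac{\lambda}{\Lambda}\mu+(1-\frac{\lambda}{\Lambda})\D_s$.

\subsection{Continuous Stochastic Logic}
The state and path formulas of CSL are
\[
\varphi::=\alpha\mid\neg\varphi\mid\varphi\land\varphi\mid\PP_{\bowtie p}(\psi),
\qquad \psi::=\X^I\varphi\mid\varphi\U^I\varphi,
\]
where $\alpha\in AP$, $p\in[0,1]$, ${\bowtie}\in\{<,\le,\ge,>\}$, and
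$I\subseteq[0,\infty)$ is a non-empty closed interval. Fix a scheduler class,
HD or TTP. Atoms and Boolean connectives have their usual meaning, and a path
satisfies a state formula if its first state does. Further,
\begin{align*}
s\models\PP_{\bowtie p}(\psi)&\iff
 \Pr\nolimits_{\pi,s}(\psi)\bowtie p\text{ for all $\pi$ in the class},\\
\omega\models\X^I\psi&\iff t_0\in I\text{ and }\omega|_1\models\psi,\\
\omega\models\psi_1\U^I\psi_2&\iff\text{for some $i$: }T_i\in I,\
 \omega|_i\models\psi_2,\text{ and }\omega|_j\models\psi_1\text{ for all }j<i.
\end{align*}
This is the \emph{pointwise} semantics. We abbreviate $\top\U^I\psi$ to
$\Diamond^I\psi$ and omit $I=[0,\infty)$. The numbers $\Pr_{\pi,s}(\psi)$, for
$\pi$ in the class, are the probabilities of $\psi$ \emph{attainable} from $s$.

\paragraph{Logic equivalences.}
For a logic $\mathcal{L}$, $s\sim_{\mathcal{L}}r$ means that $s$ and $r$
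satisfy the same state formulas, and $\mathcal{L}_{\noX}$ is the fragment
without $\X$. Every class $C$ of $\sim_{\mathcal{L}}$ is defined by a formula
$\varphi_C$ of $\mathcal{L}$: take the conjunction, over the finitely many
other classes, of a formula true on $C$ and false on that class.

\section{Bisimilarity and CSL Equivalence}\label{sec:csl}
This section recalls the definitions of~\cite{SZG} and gives the
counterexamples for CSL.

\subsection{Strong Bisimulation}
A \emph{combined transition} of $r$ with rate $\lambda$ leads to a convex
combination of distributions $\nu$ with $r\tr{\lambda}\nu$.

\begin{definition}[Strong Bisimulation]
An equivalence $\mathcal{R}$ on $S$ is a \emph{strong bisimulation} if,
whenever $s\R r$, we have $L(s)=L(r)$ and every $s\tr{\lambda}\mu$ is
\emph{matched} by $r$: some combined transition of $r$ with rate $\lambda$
leads to a $\nu$ with $\mu\R\nu$. The union of all strong bisimulations is
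denoted by $\sim$.
\end{definition}

A state is \emph{silent} if all states reachable from it in one or more steps
have the same label and the same set of rates.

\begin{definition}[2-step Recurrent]
Take classes with respect to $\sim_{\CSL}$. A state $s$ is \emph{2-step
recurrent} if it is not silent, has more than two successors, and has a
transition $s\tr{\lambda}\mu$ with the following property: for every
$s'\notin[s]$ with $\mu(s')>0$, all successors of $s'$ lie in $[s]\cup[s']$.
A CTMDP without such a state is \emph{non 2-step recurrent}.
\end{definition}

Theorem~2 of~\cite{SZG} asserts that ${\sim}={\sim_{\CSL}}$ on these CTMDPs.
But a CSL path formula has at most two operands, so its truth values sort the
successors of a state into at most four kinds. We therefore use five
successors. In the examples each state carries its own atomic proposition,
named after it, except where we say that labels are equal.

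\begin{example}\label{ex:five}
Take states $s,r,u_1,\dots,u_5,z$ with $L(s)=L(r)$, and let all rates be $1$.
Each of $u_1,\dots,u_5,z$ has a single transition, to $\D_z$. Let $\mu$ be
uniform on $u_1,\dots,u_5$, and put
\[
\mu_{ij}=\mu+\tfrac15(\D_{u_j}-\D_{u_i})\qquad(1\le i<j\le5).
\]
The state $s$ has ten transitions, to the $\mu_{ij}$. The state $r$ has the
same ten and one more, to $\mu$.

\emph{The CTMDP is non 2-step recurrent.} Only $s$ and $r$ have more than two
successors. Each of their successors $u_i$ lies outside $[s]\cup[r]$ and moves
to $z\notin[s]\cup[r]\cup[u_i]$, as the labels show.

\emph{We have $s\not\sim r$.} The $u_i$ have distinct labels, so a match for
$r\tr{1}\mu$ would express $\mu$ as a convex combination of the $\mu_{ij}$.
But the mean index is $3$ under $\mu$ and exceeds $3$ under every $\mu_{ij}$.

\emph{We have $s\sim_{\CSL}r$, for either scheduler class.} By induction on
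formulas it suffices to consider $\PP_{\bowtie p}(\psi)$, where each operand of
$\psi$ has the same truth value at $s$ and $r$. From either state, a path
visits some $u_i$ and then stays in $z$. Its sojourn times are independent
exponentials of rate $1$, independent of $i$. Let $f(u_i)$ be the probability
of $\psi$ given that $u_i$ is visited. It is the same from $s$ and from $r$,
and it depends on $i$ only through the truth values of the operands at $u_i$.
There are at most four combinations of these, so $f(u_k)=f(u_l)$ for some
$k<l$. Hence $\mu(f)=\mu_{kl}(f)$. From both states, the attainable
probabilities of $\psi$ are therefore exactly the convex combinations of the
numbers $\mu_{ij}(f)$. \qed
\end{example}

This argument applies unchanged to the continuous semantics of~\cite{BHHK}. It
also locates a gap in the completeness proofs of both Theorem~2 and Theorem~4
in~\cite{SZG}. Those proofs compare a transition with two combined transitions
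on two classes of successors, whereas a distinguishing formula must beat all
transitions at once. In Example~\ref{ex:five}, on any two classes, $\mu$ agrees
with some $\mu_{ij}$.

Having at most two successors does not help either, if rates may vary.

\begin{example}\label{ex:two}
Take states $s,r,u,v$ with $L(s)=L(r)$, where $u$ and $v$ have only a self-loop
of rate $3$. Both $s$ and $r$ have transitions to $\D_u$ and to $\D_v$, each
with rate $1$ and with rate $3$. In addition,
\[
s\tr{2}\tfrac13\D_u+\tfrac23\D_v,\qquad r\tr{2}\tfrac23\D_u+\tfrac13\D_v .
\]
No state has more than two successors, and the transitions of rate $2$ show
that $s\not\sim r$. Appendix~\ref{app:false} verifies that $s\sim_{\CSL}r$.
\qed
\end{example}

\begin{theorem}\label{thm:false}
Under HD and under TTP schedulers, there are non 2-step recurrent CTMDPs with
${\sim}\ne{\sim_{\CSL}}$. One may require either that all rates equal $1$ or
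that every state has at most two successors.
\end{theorem}

For CSL itself the following remains true. The examples show that neither
hypothesis can be dropped.

\begin{proposition}\label{prop:csl}
Suppose that (i) transitions with the same source have the same rate, and
(ii) every state has only one transition or at most two successors. Then
${\sim}={\sim_{\CSL}}$ under HD and under TTP schedulers.
\end{proposition}

\subsection{Weak Bisimulation}
\begin{definition}[Weak Bisimulation]
We write $s\approx r$ if $s\sim r$ in the uniformized CTMDP.
\end{definition}
Theorem~3 of~\cite{SZG} asserts that $\approx$ is sound for $\CSL_{\noX}$, and
complete if the uniformized CTMDP is non 2-step recurrent.
Example~\ref{ex:five} is its own uniformization, so it refutes completeness.
Soundness fails as well, because the pointwise semantics observes self-loops.

\begin{example}\label{ex:loops}
Take two states with equal labels, each with only a self-loop, of rates $1$ and
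$2$. They are weakly bisimilar. Yet $\Diamond^{[1,2]}\top$, which says that a
jump occurs during $[1,2]$, has probability $1-e^{-1}$ from the first and
$1-e^{-2}$ from the second. \qed
\end{example}

\section{Bisimilarity and $\CSLs$ Equivalence}\label{sec:star}
We now turn to logics that characterize $\sim$ with no hypothesis on the CTMDP.

\subsection{$\CSLs$}
The logic $\CSLs$ extends CSL by allowing the path formulas
\[
\psi::=\varphi\mid\neg\psi\mid\psi\land\psi\mid\X^I\psi\mid\psi\U^I\psi,
\]
with the semantics of Section~\ref{sec:pre}. In the fragment $\CSLv$, the only
path formulas are the finite disjunctions
$\X^{I_1}\varphi_1\lor\dots\lor\X^{I_n}\varphi_n$. The fragment $\CSLp$ has
these and the formulas $\varphi_1\U^I\varphi_2$. Thus $\CSLp$ contains both CSL
and $\CSLv$.

\subsection{Strong Bisimulation}
A disjunction of next formulas can give every successor its own weight.

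\begin{example}
In Example~\ref{ex:five} let $\psi=\bigvee_{i=1}^5\X^{[0,\ln(6/i)]}u_i$. Given
that $u_i$ is visited, $\psi$ has probability $1-i/6$. Its probability is thus
$\frac12$ under $\mu$ and $\frac12-\frac{j-i}{30}$ under $\mu_{ij}$. So
$\PP_{\le7/15}(\psi)$ holds in $s$ and fails in $r$. \qed
\end{example}

In general we must also single out a rate $\lambda$. The density of jumping at
time $1/\lambda$ with rate $\kappa$ is $\kappa e^{-\kappa/\lambda}$, which is
largest exactly at $\kappa=\lambda$. Short intervals starting at $1/\lambda$
therefore do both jobs, and they give our main result.

\begin{theorem}\label{thm:main}
For every CTMDP, under HD schedulers,
${\sim}={\sim_{\CSLs}}={\sim_{\CSLv}}$.
\end{theorem}

Example~7 of~\cite{SZG} shows that TTP schedulers need not be optimal for
$\CSLs$. Duplicating two of its states shows that they also destroy soundness.
So \cite[Theorem~4]{SZG} cannot be read with TTP schedulers.

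\begin{example}\label{ex:ttp}
Let all rates be $1$, and take the transitions
\[
s\to\tfrac12\D_u+\tfrac12\D_v,\quad r\to\tfrac12\D_u+\tfrac12\D_{v'},\quad
u\to\D_z,\quad v\to\D_z,\quad v'\to\D_{z'}.
\]
Both $z$ and $z'$ have a transition to $\D_x$ and one to $\D_y$, and $x,y$ have
only self-loops. Give equal labels to the pairs $(s,r)$, $(v,v')$ and $(z,z')$.
Identifying these pairs is a strong bisimulation.

Let $\psi=(\Diamond u\land\Diamond x)\lor(\Diamond v\land\Diamond y)$. From
$s$, the arrival time at $z$ is independent of whether $u$ or $v$ was visited.
Hence every TTP scheduler gives $\psi$ probability $\frac12$. From $r$,
choosing $x$ at $z$ and $y$ at $z'$ gives probability $1$. Under TTP
schedulers, $\PP_{\le1/2}(\psi)$ therefore separates $s$ from $r$. \qed
\end{example}

\begin{theorem}\label{thm:ttp}
For every CTMDP, ${\sim}={\sim_{\CSLp}}={\sim_{\CSLv}}$ under HD and under TTP
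schedulers. Under TTP schedulers ${\sim_{\CSLs}}\subseteq{\sim}$, and the
inclusion can be strict.
\end{theorem}

\subsection{Weak Bisimulation}
Theorem~5 of~\cite{SZG} asserts that ${\approx}={\sim_{\CSLs_{\noX}}}$.
Example~\ref{ex:loops} refutes the inclusion from left to right. The other
inclusion holds in a stronger form, because until formulas can imitate our
disjunction of next formulas up to a negligible error.

\begin{theorem}\label{thm:weak}
For every CTMDP,
${\sim_{\CSLs_{\noX}}}\subseteq{\sim}\subseteq{\approx}$ under HD and under TTP
schedulers. Under HD schedulers, ${\sim_{\CSLs_{\noX}}}={\sim}$.
\end{theorem}

\section{Relation to MDPs and CTMCs}\label{sec:rel}
For discrete-time MDPs, bisimilarity is not complete even for
$\mathrm{PCTL}^*$~\cite{SZGN}, while real-valued logics do characterize
it~\cite{Mio}. The proof of Theorem~\ref{thm:main} explains why continuous time
behaves like the real-valued setting: the sojourn time supplies arbitrary
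weights on the successors.

A continuous-time Markov chain (CTMC) has one transition per state, so
Proposition~\ref{prop:csl} applies. It gives, for the pointwise semantics, the
known fact that CSL characterizes strong bisimilarity on CTMCs~\cite{BKHW}.

\section{Conclusion and Future Work}\label{sec:concl}
Excluding 2-step recurrent states does not make bisimilarity complete for CSL.
Allowing disjunctions of next formulas does, on all finite CTMDPs and for both
scheduler classes. Under HD schedulers the same short argument gives the
characterization by $\CSLs$. We leave open a structural description of the
CTMDPs on which CSL alone suffices, and the characterization of weak
bisimilarity under the continuous semantics.

\appendix
\section{Proofs of Section~\ref{sec:csl}}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}
\begin{proof}
Example~\ref{ex:five} has been verified, so it remains to show
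$s\sim_{\CSL}r$ in Example~\ref{ex:two}. By induction, consider a path formula
$\psi$ whose operands agree on $s$ and $r$. Let its interval $I$ have endpoints
$a\le b\le\infty$. We may assume that $\psi$ is not already decided by the
first state. The four common transitions attain an interval $J$ of
probabilities. It suffices to show that the probabilities of $\psi$ under the
two transitions of rate $2$ are equal or both lie in $J$.

If the first rate is $\kappa$, the events ``$T_1\in I$'' and ``$T_i\in I$ for
some $i\ge1$'' have the probabilities
\[
j_\kappa=e^{-\kappa a}-e^{-\kappa b},\qquad
k_\kappa=j_\kappa+(1-e^{-\kappa a})(1-e^{-3(b-a)}).
\]
Given also the successor $x\in\{u,v\}$, the probability of $\psi$ is $0$ if $x$
violates the last operand. It is $k_\kappa$ if $\psi$ is an until formula and
$x$ satisfies both operands. Otherwise it is $j_\kappa$. Accordingly, say that
$x$ has kind $0$, $k$ or $j$. We have
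\[
\tfrac23j_2\le\max\{j_1,j_3\},\qquad \min\{j_1,j_3\}\le j_2\le k_2\le k_3.
\]
Indeed, integrating $e^{-t}+3e^{-3t}\ge2\sqrt3\,e^{-2t}$ over $I$ gives
$j_1+j_3\ge\sqrt3\,j_2$. Next, $j_2^2-j_1j_3=e^{-a-b}j_1^2\ge0$. Finally,
$k_3=1-e^{-3(b-a)}$ and $j_2\le e^{-2a}k_3$, whence $k_2\le k_3$.

If $u$ and $v$ have the same kind, the two probabilities are equal. For the
pairs of kinds $\{0,j\}$, $\{0,k\}$ and $\{j,k\}$, both lie in
$[0,\frac23j_2]$, $[0,k_2]$ and $[j_2,k_2]$ respectively. In each case the
inequalities above place this interval inside $J$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:csl}}
\begin{proof}
Soundness follows from Theorem~\ref{thm:ttp}, whose proof does not use this
proposition. For completeness let $\mathcal{R}={\sim_{\CSL}}$, $s\R r$ and
$s\tr{\lambda}\mu$. Clearly $L(s)=L(r)$. By (i), $\X^{[0,1]}\top$ has
probability $1-e^{-\lambda}$ from $s$ under every scheduler, so the rate of $r$
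is also $\lambda$.

Let $A$ be a union of classes, defined by $\varphi_A$. The formulas
$\PP_{\le p}(\X\varphi_A)$ and $\PP_{\ge p}(\X\varphi_A)$ show that $\mu(A)$
lies between the least and the greatest $\nu(A)$ with $r\tr{\lambda}\nu$. If
$r$ has only one transition, it therefore matches $\mu$. Otherwise the
successors of $r$ lie in $C\cup D$ for two classes $C,D$, possibly equal. Then
$\mu(C\cup D)=1$, and some combined transition of $r$ gives $C$ the probability
$\mu(C)$. This transition matches $\mu$. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:star}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $\CSLv$ is a fragment of $\CSLs$, the two lemmas below give
${\sim}\subseteq{\sim_{\CSLs}}\subseteq{\sim_{\CSLv}}\subseteq{\sim}$.

\begin{lemma}[Soundness]\label{lem:sound}
Under HD schedulers, ${\sim}\subseteq{\sim_{\CSLs}}$.
\end{lemma}
\begin{proof}
Let $\mathcal{R}$ be a strong bisimulation. For a finite or infinite path $h$,
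let $[h]$ be obtained by replacing each state by its class.

\emph{Claim.} If $s\R r$, then for every scheduler $\pi$ there is a scheduler
$\pi'$ such that $[\omega]$ has the same law under $\Pr_{\pi,s}$ and
$\Pr_{\pi',r}$.

Under a transition $\tau=(x,\lambda,\mu)$, the sojourn time and the next class
have the joint density $d_\tau(t,C)=\lambda e^{-\lambda t}\mu(C)$. For each
$y\R x$, the match for $\tau$ provides a distribution $\theta_{\tau,y}$ on
$\Steps(y)$ that yields the same density. Let $q_H(\tau)$ be the conditional
probability, under $\Pr_{\pi,s}$, that $\tau$ is drawn at step $n$ given
$[h_n]=H$. Choose a Borel version that is, for every $H$, a distribution on the
transitions with source in the last class of $H$. For $h$ ending in $y$, put
\[
\pi'(h)=\sum\nolimits_\tau q_{[h]}(\tau)\,\theta_{\tau,y}.
\]
Under both measures, the conditional density of $(t_n,[s_{n+1}])$ given
$[h_n]=H$ is $\sum_\tau q_H(\tau)\,d_\tau$. For $\pi$ this is the definition of
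$q_H$. For $\pi'$ it holds even given $h_n$ itself. As $[s]=[r]$, induction on
$n$ shows that the two laws of $[h_n]$ agree. This proves the claim.

Now use induction on formulas to show that state formulas are constant on
classes, and that the truth value of a path formula is a Borel function of
$[\omega]$. Atoms and Boolean connectives are immediate. The clauses for $\X$
and $\U$ involve only sojourn times, suffixes, and countable unions and
intersections. For $\PP_{\bowtie p}(\psi)$, the claim in both directions shows
that related states attain the same probabilities of $\psi$. \qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Under HD and under TTP schedulers, ${\sim_{\CSLv}}\subseteq{\sim}$.
\end{lemma}
\begin{proof}
We show that $\mathcal{R}={\sim_{\CSLv}}$ is a strong bisimulation. Related
states have equal labels. Suppose that $s\R r$ and that $r$ does not match
$s\tr{\lambda}\mu$.

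View distributions as vectors indexed by the classes. Then $\mu$ lies outside
the convex hull of the finite, possibly empty, set
$\{\nu\mid r\tr{\lambda}\nu\}$. A separating hyperplane gives reals $w_C$ with
$\mu(w)>\nu(w)$ for all these $\nu$, where $\nu(w)=\sum_C\nu(C)w_C$.

The function $g(\kappa)=\kappa e^{-\kappa/\lambda}$ has its unique maximum at
$\kappa=\lambda$. Adding a constant $K$ to every $w_C$ increases
$g(\lambda)\mu(w)-g(\kappa)\nu(w)$ by $(g(\lambda)-g(\kappa))K$. Taking $K$
large, we may thus assume that all $w_C$ are positive and that
\begin{equation}\label{eq:sep}
g(\lambda)\,\mu(w)>g(\kappa)\,\nu(w)
\qquad\text{for every transition }r\tr{\kappa}\nu .
\end{equation}

Put $a=1/\lambda$, and for $\eps>0$ let
\[
\psi_\eps=\bigvee\nolimits_C\X^{[a,\;a+\eps w_C]}\varphi_C .
\]
The disjuncts exclude one another. If the first transition has rate $\kappa$
and distribution $\nu$, the probability of $\psi_\eps$ is therefore
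\begin{equation}\label{eq:exp}
\sum\nolimits_C\nu(C)\,e^{-\kappa a}\bigl(1-e^{-\kappa\eps w_C}\bigr)
=\eps\,g(\kappa)\,\nu(w)+O(\eps^2).
\end{equation}
Let $p$ be the largest of these values over the finitely many transitions of
$r$. A scheduler can only average them, so $r\models\PP_{\le p}(\psi_\eps)$.
By \eqref{eq:sep} and \eqref{eq:exp}, there is $\gamma>0$ such that, for all
small $\eps$, always choosing $s\tr{\lambda}\mu$ at $s$ gives probability at
least $p+\gamma\eps$. Hence $s\not\models\PP_{\le p}(\psi_\eps)$, contradicting
$s\R r$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ttp}}
\begin{proof}
The last sentence of the theorem follows from Lemma~\ref{lem:complete} and
Example~\ref{ex:ttp}. Under HD schedulers, the first follows from
Theorem~\ref{thm:main}, because $\CSLp$ lies between $\CSLv$ and $\CSLs$. It
remains to show that every $\CSLp$ formula has the same meaning for both
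scheduler classes. By induction it suffices, given a path formula $\psi$, a
state $s$ and an HD scheduler $\pi$, to find a TTP scheduler $\sigma$ with
$\Pr_{\sigma,s}(\psi)=\Pr_{\pi,s}(\psi)$. For a disjunction of next formulas,
copy the first decision of $\pi$.

Let $\psi=\varphi_1\U^I\varphi_2$ and $Z_n=(s_n,T_n)$. Put
\[
G=\{(x,t)\mid x\models\varphi_2,\ t\in I\},\qquad
W=\{(x,t)\mid x\models\varphi_1\}\setminus G,
\]
and let $A_n$ be the event that $Z_0,\dots,Z_{n-1}\in W$. Then $\psi$ holds
exactly when $A_n$ occurs and $Z_n\in G$ for some $n$, and this $n$ is unique.
Thus $\Pr_{\pi,s}(\psi)=m(G)$, where $m$ is the measure
\[
m(E)=\sum\nolimits_{n\ge0}\Pr\nolimits_{\pi,s}(A_n,\ Z_n\in E).
\]
Define $m_\tau$ in the same way, requiring also that $\tau$ is drawn at step
$n$. Then $m=\sum_\tau m_\tau$, and $m_\tau$ is carried by the pairs whose
state is the source of $\tau$.

Write $\|m\|=\int e^{-t}\,dm(x,t)$ and $c=\Lambda/(\Lambda+1)<1$. Under any
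transition the mean of $e^{-t_n}$ is at most $c$, so
$\|m\|\le\sum_nc^n<\infty$. The Radon--Nikodym derivatives
$\sigma(z)(\tau)=\frac{dm_\tau}{dm}(z)$ therefore exist. After a change on a
null set, they form a TTP scheduler $\sigma$.

For $z\in W$ let $Q(z,\cdot)$ be the law of the next pair when $\sigma$ is
applied at $z$, and put $Q(z,\cdot)=0$ for $z\notin W$. Let $\delta$ be the
point mass at $(s,0)$. Splitting each term of $m$ with $n\ge1$ according to the
preceding pair and transition, and using $dm_\tau=\sigma(\cdot)(\tau)\,dm$, we
obtain $m=\delta+mQ$. Iteration gives
\[
m=\sum\nolimits_{k<n}\delta Q^k+mQ^n,\qquad \|mQ^n\|\le c^n\|m\|\to0 .
\]
Hence $m=\sum_k\delta Q^k$. Since
$\delta Q^k(G)=\Pr_{\sigma,s}(A_k,\ Z_k\in G)$, we conclude that
$m(G)=\Pr_{\sigma,s}(\psi)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
A strong bisimulation remains one after uniformization, since matched
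transitions have equal rates and so receive self-loops of equal weight. Hence
${\sim}\subseteq{\approx}$. By Lemma~\ref{lem:sound}, only
${\sim_{\CSLs_{\noX}}}\subseteq{\sim}$ remains.

Repeat the proof of Lemma~\ref{lem:complete} with
$\mathcal{R}={\sim_{\CSLs_{\noX}}}$, so that the $\varphi_C$ do not contain
$\X$. It shows that, for small $\eps$, the event $\psi_\eps$ has probability at
most $p$ from $r$ under all schedulers, and at least $p+\gamma\eps$ from $s$
under some scheduler. For $\eps^2<a$ consider the next-free formula
\[
\psi'_\eps=\neg\Diamond^{[\eps^2,a]}\top\ \land\
\bigvee\nolimits_C\Diamond^{[a,\;a+\eps w_C]}\varphi_C .
\]
Let $M=\max_Cw_C$. Let $N$ be the event that $t_0<\eps^2$, or $t_0=a$, or both
$t_0\in[a,a+\eps M]$ and $t_1\le\eps M$. Conditional densities of sojourn times
are at most $\Lambda$. So from any state and under any scheduler, $N$ has
probability at most $\eta=\Lambda\eps^2+(\Lambda\eps M)^2$.

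Outside $N$ the formulas $\psi_\eps$ and $\psi'_\eps$ agree. Indeed, if $t_0<a$
or $t_0>a+\eps M$, both are false. Otherwise $T_1>a$, and $T_1$ is the only
$T_i$ in $[\eps^2,a+\eps M]$, so both say that $t_0\le a+\eps w_{[s_1]}$.

For small $\eps$ we have $2\eta<\gamma\eps$. Then
$\PP_{\le p+\eta}(\psi'_\eps)$ holds in $r$ and fails in $s$, contradicting
$s\R r$. \qed
\end{proof}

\end{document}
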